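\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\LS}{\mathrm{LS}_+}

\begin{document}
\title{The Feige--Kim--Ofek threshold is optimal for\\
static semidefinite refutations with parities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard SDP hierarchies need about $n^{k/2}$ clauses to refute a random
$k$-CNF formula efficiently. Feige, Kim, and Ofek showed that short refutations
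exist at a lower density: $n^{7/5}$ clauses suffice for $k=3$. Their witnesses,
which extend to $n^{\theta_k}$ clauses with
$\theta_k=\frac k2-\frac{k-2}{2(k+2)}$, combine an eigenvalue bound with
inequalities on long parities chosen for the given formula.

We prove a matching lower bound. Consider static Lov\'asz--Schrijver$_+$ proofs
in which a square may be multiplied by the indicator of an arbitrary affine
subspace of $\F_2^n$. This system contains the Feige--Kim--Ofek witnesses. We
show that for $m\le n^{\theta_k-\delta}$, every refutation of a random formula
needs squares of degree $n^{\Omega(1)}$ or total coefficient weight
$\exp(n^{\Omega(1)})$. The refutation may depend on the entire formula. We also
show that sum-of-squares refutations over $\pm1$ variables, with no restriction
on degree or coefficients, need $\exp(n^{\Omega(1)})$ monomials for random
$3$-CNFs with $m\le n^{4/3-\delta}$.
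\end{abstract}

\section{Introduction}

A random $k$-CNF formula with $n$ variables and $m\gg n$ clauses is
unsatisfiable with high probability. To \emph{refute} it is to give a proof of
this fact. Refutation gets easier as clauses are added, and a basic problem of
average-case complexity is to locate the density at which short proofs appear.

For the standard semidefinite programming (SDP) hierarchies the answer is known.
Constant-degree sum-of-squares (SOS) proofs exist when $m\gg n^{k/2}$
\cite{AOW15}, and degree $n^{\Omega(1)}$ is needed when $m\le n^{k/2-\delta}$
\cite{Gri01,Sch08}. Mori and Witmer \cite{MW16} proved the analogous lower bound
for general predicates in the Sherali--Adams$_+$, $\LS$, and static $\LS$
hierarchies. They conjectured that it holds for every polynomial-size SDP
relaxation of the instance. The SOS version of this conjecture was proved by
Kothari, Mori, O'Donnell, and Witmer \cite{KMOW17}.

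The picture changes if the relaxation can be tailored to the formula. Feige, Kim,
and Ofek \cite{FKO06} showed that random $3$-CNFs with $O(n^{7/5})$ clauses have
polynomial-size witnesses of unsatisfiability. An eigenvalue bound shows that a
satisfying assignment must satisfy almost every clause as an XOR constraint. A
collection of disjoint inconsistent XOR subsystems shows that it cannot.
Guruswami, Kothari, and Manohar \cite{GKM22} extended this to all $k$, with
exponent
\[
\theta_k=\frac k2-\frac{k-2}{2(k+2)} .
\]
These witnesses are small semidefinite proofs that use a few well-chosen long
parities. To our knowledge, the exponent $7/5$ has not been improved in twenty
years. This raises the following question.
\begin{quote}
If a semidefinite proof may use parities of its choice, how many clauses does it
need to refute a random formula?
\end{quote}

The lower bounds above do not address this question, since they hold for systems
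that cannot express the witnesses efficiently. Lower bounds for extended
formulations \cite{LRS15,BR20,KL26,PP26} concern a feasible region that is fixed
before the negations are seen. Sokolov \cite{Sok20} proved monomial-size lower
bounds for SOS over $\pm1$ variables, where long parities are available, for
random CNFs of large constant width with linearly many clauses. In the other
direction, M\"uller and Tzameret \cite{MT14} formalized the witnesses in
$\mathrm{TC}^0$-Frege, for which no superpolynomial lower bounds are known.

\paragraph{Results}
A static $\LS$ proof \cite{GHP02,MW16} adds up axioms and squares of affine
functions, each multiplied by the indicator of a subcube. We replace subcubes by
arbitrary affine subspaces over $\F_2$, and we allow squares of higher degree.
We call the result a \emph{static $\oplus$-refutation}. Its \emph{degree} is the
largest degree of a polynomial being squared, and its \emph{weight} is the total
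magnitude of its coefficients; see Definition~\ref{def:ref}. The known witnesses
fit in this system.

\begin{theorem}[after \cite{FKO06,GKM22}]\label{thm:upper}
Fix $k\ge3$ and $\delta>0$. With high probability, a random $k$-CNF with
$m\ge n^{\theta_k+\delta}$ clauses has a static $\oplus$-refutation of degree
$O(1)$ and weight $n^{O(1)}$, using subspaces of codimension at most $2$.
\end{theorem}

Our main result is that the exponent cannot be improved.

\begin{theorem}\label{thm:main}
For every $k\ge3$ and $\delta>0$ there is $\beta>0$ such that the following
holds. With high probability, every static $\oplus$-refutation of a random
$k$-CNF with $m\le n^{\theta_k-\delta}$ clauses has degree greater than $n^\beta$
or weight greater than $\exp(n^\beta)$.
\end{theorem}

The subspaces may have any codimension, and they may be chosen with full
knowledge of the formula. We know of no earlier lower bound that reaches the
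Feige--Kim--Ofek density in a proof system containing their witnesses.

The system is closed under branching on parities. Given a parity decision tree
and a refutation on the subspace at each leaf, multiply each refutation by the
indicator of its leaf and add. The degree does not increase, and the weight is at
most the sum of the weights. So Theorem~\ref{thm:main} also covers
branch-and-bound proofs that branch on arbitrary parities and use low-degree SOS
together with parity inequalities at the leaves.

Theorem~\ref{thm:main} has two limitations. It measures weight, so it does not
exclude short proofs with enormous coefficients. It also does not cover the
square of a sum of very many long monomials. For $k=3$, we remove both
limitations at a somewhat lower density.

\begin{theorem}\label{thm:mono}
Fix $0<\delta<1/3$. With high probability, every SOS refutation over $\pm1$
variables of a random $3$-CNF with $m\le n^{4/3-\delta}$ clauses uses more than
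$\exp(n^{\delta/3})$ monomials, whatever its degree and coefficients.
\end{theorem}

The proof of Theorem~\ref{thm:upper} uses polynomially many monomials. The
monomial-size threshold exponent for random $3$-SAT therefore lies between $4/3$
and $7/5$. We leave its exact value open.

\paragraph{Techniques}
The usual pseudoexpectation for $k$-SAT satisfies every clause as an XOR, so it
is refuted by a single inconsistent XOR subsystem. We need one that violates each
XOR constraint with probability about $\eps=n^{-1/(k+2)}$, but never violates a
clause. This forces a bias of order $\eps$ on sets of $k-1$ literals. If the
noisy clauses were revealed, their bias would be large enough to refute, so they
must remain hidden. We hide them by pseudo-calibration \cite{BHK16}.

Adding independent noise would violate clauses. To prove positivity we instead
erase part of the negation pattern of some clauses, keep their parities, and
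reveal the erased signs gradually. Along this process we apply the
conditional-variance decomposition of Kothari and Lin \cite{KL26}, which they
introduced for the noise operator.

The main difficulty is that the prover picks the parities after seeing the
formula. There are too many for a union bound, and some sets of clauses really do
carry no noise. We show that such clauses are rare, and we use linear algebra
over $\F_2$ to deduce that \emph{every} long parity is almost unbiased. A closure
argument then reduces conditioning on any subspace to multiplication by a
low-degree square.

\section{Preliminaries}

\subsection{Random formulas}
Variables take values in $\{\pm1\}$. We add sets by symmetric difference. For a
family $(f_e)$ and a set $G$, we write $f^G=\prod_{e\in G}f_e$; in particular
$x^U$ is a monomial. For a function $f$ on the cube, $\|f\|_1$ is the sum of the
absolute values of its Fourier coefficients.

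Each clause $e\in[m]$ independently gets a uniformly random tuple $S_e$ of $k$
distinct variables and uniformly random signs $c_e\in\{\pm1\}^k$. Its literals
are $z_{e,i}=c_{e,i}x_{S_e(i)}$, and $+1$ means true. Define
\[
v_e=\prod_{i=1}^k\frac{1-z_{e,i}}2,\qquad
\chi_e=-\prod_{i=1}^k(-z_{e,i})=p_e\,x^{S_e}.
\]
Thus $v_e$ indicates that $e$ is violated, and $\chi_e=1$ is the XOR constraint
that implies $e$. We call $p_e\in\{\pm1\}$ the \emph{parity} of the clause.

\subsection{Refutations with parities}
An affine subspace $A\subseteq\{\pm1\}^n$ is the solution set of a consistent
system of equations $x^U=\pm1$. Its indicator is an average of signed monomials,
so $\|1_A\|_1=1$.

\begin{definition}\label{def:ref}
A static $\oplus$-refutation is an identity on $\{\pm1\}^n$ of the form
\begin{equation}\label{eq:ref}
-1=\sum_i 1_{A_i}\,g_i^2+\sum_e f_e\,v_e ,
\end{equation}
where the $A_i$ are affine subspaces and the $g_i$ and $f_e$ are real
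polynomials. Its degree is $\max_i\deg g_i$. Its weight is
$\sum_i\|g_i\|_1^2+\sum_e\|f_e\|_1$.
\end{definition}

The degrees of the $f_e$ and the codimensions of the $A_i$ are unrestricted. Some
measure of size is therefore needed, since every unsatisfiable formula has a
refutation of degree $0$. An SOS refutation is the special case in which every
$A_i$ is the whole cube. Its monomials are those appearing in the $g_i$ and the
$f_e$.

\subsection{Parameters}
Put $a=1/(k+2)$, so that
\[
\theta_k=\tfrac{k-1}2+2a=\tfrac k2-\tfrac{(k-2)a}2 .
\]
In proving Theorem~\ref{thm:main} we may assume $\delta\le a/2$. Set
\begin{gather*}
\eps=n^{-a},\qquad \rho=1-\eps,\qquad \ell=n^{\delta/k}/\eps,\qquad
\lambda=n^{-\delta/4},\\
L=\lceil n^\beta\rceil,\qquad D=2L^{18},\qquad d_0=L^2/\eps,\qquad d=L^6/\eps .
\end{gather*}
The letter $C$ denotes constants depending only on $k$ and $\delta$. We choose
$\beta$ last, so small that each of the fixed powers $L^C$ below is at most
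$n^{\delta/(10k)}$. We always take $n$ large.

On a product probability space, a function has \emph{degree} at most $j$ if it is
a sum of functions of at most $j$ coordinates. We use hypercontractivity in the
following form \cite[Chapter~10]{OD14}.

\begin{fact}\label{fact:hyper}
If every atom of every factor has probability at least $2^{-k}$, and $f$ has
degree at most $j$, then $\|f\|_{L^q}\le(2^kq)^{j/2}\|f\|_{L^2}$ for all $q\ge2$.
\end{fact}

\subsection{Expansion}\label{sec:exp}
A \emph{label} is a pair $(e,T)$ with $\emptyset\ne T\subseteq[k]$. Its
\emph{boundary} is $\partial(e,T)=\{S_e(i):i\in T\}$. The label is \emph{full} if
$|T|=k$ and \emph{weak} if $|T|=k-1$. A \emph{labeling} is a set of labels on
distinct clauses, and its boundary is the sum of their boundaries. We identify a
set $E$ of clauses with its full labeling, so that $\chi^E=\pm x^{\partial E}$.

The three lemmas in this subsection concern only the tuples $S_e$. They are
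proved in Appendix~\ref{app:exp}.

\begin{lemma}\label{lem:exp}
With high probability, every set $E$ of at most $\ell$ clauses has
$|\partial E|\ge\delta|E|/2$.
\end{lemma}

Call $E$ \emph{short} if $|E|\le\ell/4$. We often use the following consequence
of Lemma~\ref{lem:exp}: if a sum of at most four short sets has boundary of size
at most $L^7/\eps$, then it is short.

An \emph{explanation} of $U\subseteq[n]$ is a labeling with boundary $U$ that
consists of a short set $E$ of full labels and a set $F$ of weak labels. Its
\emph{level} is $|F|$. By Lemma~\ref{lem:exp}, $E$ is determined by $U$ and $F$,
and $|E|\le C(|U|+|F|)$. Let $N_j(U)$ be the number of explanations of $U$ of
level $j$.

\begin{lemma}\label{lem:count}
With high probability, $N_j(U)\le(L^Cn^{-\delta}\eps^{-2})^j$ whenever
$|U|\le L^{20}$ and $j\le D$.
\end{lemma}

A set $Z$ of variables \emph{pins} a clause $e$ if
$\partial(e,T)+\partial E\subseteq Z$ for some weak or full label $(e,T)$ and
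some set $E$ of at most $\ell$ clauses with $e\notin E$.

\begin{lemma}\label{lem:pin}
With high probability, every set of at most $L^{23}$ variables pins at most
$n^{-\delta}/\eps$ clauses.
\end{lemma}

We assume these three conclusions through Section~\ref{sec:sub}.

\subsection{Constructing the pseudoexpectation}
The intended density of the literals of clause $e$ is
\[
h_e=1+\rho\chi_e+\psi_e,\qquad
\psi_e=-\frac\eps k\,\chi_e\sum_{i=1}^kz_{e,i}.
\]
Since $|\rho-\frac\eps k\sum_iz_{e,i}|\le1$, we have $h_e\ge0$. Also $h_ev_e=0$.
The nonconstant monomials of $h_e$ correspond to labels. The full label has
coefficient $\rho p_e$, and the weak label omitting $i$ has coefficient
$-\frac\eps kp_ec_{e,i}$.

\begin{definition}
For a set $H$ of clauses, let $\pE^H_j[x^U]$ be the sum, over the level-$j$
explanations of $U$ that use no clause of $H$, of the product of the coefficients
of their labels. We omit $H$ when it is empty and put $\pE_j^H=0$ for $j<0$.
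Define
\[
\pE[x^U]=\sum_{j=0}^D\pE_j[x^U]\quad\text{if }|U|\le d,
\qquad \pE[x^U]=0\quad\text{otherwise}.
\]
All these functionals are extended by linearity.
\end{definition}

Let $G$ be disjoint from $H$, let $j\le D$, and suppose that $|G|$ and $\deg f$
are $O(d)$. Separating the labels on $G$ from the others gives
\begin{equation}\label{eq:cavity}
\pE_j^H[f]=\sum_{F\subseteq G}\pE^{H\cup G}_{j-|F|}
\bigl[f\,\psi^F(1+\rho\chi)^{G\setminus F}\bigr].
\end{equation}
The shortness condition is the same on both sides, by the consequence of
Lemma~\ref{lem:exp} noted above.

\begin{lemma}\label{lem:level}
With high probability, $|\pE^H_j[x^U]|\le\lambda^j$ whenever
$|H|,|U|\le L^{20}$ and $j\le D$. In particular, $\pE[1]=1+o(1)$.
\end{lemma}
\begin{proof}
There is at most one explanation of level $0$, and for $U=\emptyset$ it is the
empty one. For $j\ge1$, condition on the parities. The $c_e$ remain independent,
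and each $c_{e,i}$ has mean zero. Thus $\pE_j^H[x^U]$ has degree $j$ in the
$c_e$, and terms whose weak labels lie on different sets of clauses are
orthogonal. Each set of $j$ clauses carries at most $k^j$ terms. The second
moment is therefore at most
\[
k^j(\eps/k)^{2j}N_j(U)\le(L^Cn^{-\delta})^j .
\]
Fact~\ref{fact:hyper} with $q=L^{21}$ and Markov's inequality show that the
bound fails with probability at most $e^{-L^{21}}$. There are
$\exp(O(L^{20}\log n))$ choices of $(H,U,j)$.
\end{proof}

\section{Overview of the proof}
We show that $\pE$ nearly satisfies every constraint that a refutation could use.
The proof has three steps. In Section~\ref{sec:psd} we treat low-degree squares.

\begin{proposition}\label{prop:psd}
With high probability, $\pE[g^2]\ge-e^{-L^8}\|g\|_1^2$ for every $g$ of degree at
most $L^8$.
\end{proposition}

In Section~\ref{sec:long} we treat long parities and the axioms. This step is
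deterministic, given the conclusion of Lemma~\ref{lem:level}.

\begin{proposition}\label{prop:long}
For every $U\subseteq[n]$ and every clause $e$:
\begin{enumerate}
\item if $|U|\ge d_0$, then $|\pE[x^U]|\le\exp(-\Omega(L^2))$;
\item $|\pE[x^Uv_e]|\le\exp(-\Omega(L^2))$.
\end{enumerate}
\end{proposition}

In Section~\ref{sec:sub} we combine the two.

\begin{proposition}\label{prop:sub}
With high probability, $\pE[1_Ag^2]\ge-\exp(-\Omega(L^2))\|g\|_1^2$ for every
affine subspace $A$ and every $g$ of degree at most $L$.
\end{proposition}

Theorem~\ref{thm:main} follows by applying $\pE$ to a refutation \eqref{eq:ref}
of degree at most $L$. The left side gives $-1+o(1)$. The right side gives at
least $-\exp(-\Omega(L^2))$ times the weight. So the weight is at least
$\exp(\Omega(L^2))$. Theorem~\ref{thm:mono} has a separate and simpler proof,
given in Section~\ref{sec:mono}.

\section{Low-degree squares are almost nonnegative}\label{sec:psd}
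In this section we prove Proposition~\ref{prop:psd}. Fix the tuples $S_e$ and the
parities $p_e$. Each $c_e$ is then uniform among the $2^{k-1}$ patterns with its
parity. The functional $\pE_0$ and the polynomials $\chi_e$ are now fixed.

\begin{lemma}\label{lem:xor}
If $\deg g\le L^{19}$, then $\pE_0[g^2]\ge0$.
\end{lemma}
\begin{proof}
We use the construction of \cite{Gri01,Sch08}. Keep each clause independently
with probability $\rho$. For sets $U,U'$ of size at most $L^{19}$, put $p^E$ in
entry $(U,U')$ of a matrix if $U+U'=\partial E$ for a short set $E$ of kept
clauses, and put $0$ otherwise. By Lemma~\ref{lem:exp}, having a nonzero entry is
an equivalence relation, and the signs multiply consistently. The matrix is thus
block diagonal with PSD blocks of rank one. Its expectation is the moment matrix
of $\pE_0$.
\end{proof}

Let $\mathbf u(x)$ be the vector of the $r$ monomials of degree at most $L^8$,
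and let $M=\pE[\mathbf u\mathbf u^\top]$. Put $J=L^9$ and $q=L^{10}$. Then
$D=2J^2$ and $\log r=o(J)$.

\paragraph{Erasing signs}
Let $\alpha_i=(J-i)/(2J)$ for $0\le i\le J$. Give each clause an independent
uniform number in $[0,1]$. Let $\zeta^i_e=\bot$ if this number is less than
$\alpha_i$, and let $\zeta^i_e=c_e$ otherwise. Then $\zeta^0,\dots,\zeta^J$ is a
Markov chain that starts with half the patterns erased and ends at $c$. Define
\[
\psi_{i,e}=\begin{cases}
\eps\chi_e&\text{if }\zeta^i_e=\bot,\\[2pt]
\dfrac{\psi_e-\alpha_i\eps\chi_e}{1-\alpha_i}&\text{otherwise},
\end{cases}
\qquad\qquad
\kappa_{i,e}=\frac{\psi_{i,e}}{1+\rho\chi_e}.
\]
For each fixed $x$, direct calculation gives $\E\,\psi_{i,e}=0$ and
$\E[\psi_{0,e}\mid\zeta^i]=\psi_{i,e}$.

Moreover $1+\kappa_{i,e}\ge0$. Indeed, $1+\rho\chi_e+\psi_{i,e}$ equals
$1+\chi_e$ in the erased case and $(h_e-\alpha_i(1+\chi_e))/(1-\alpha_i)$ in the
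other case. The latter is nonnegative because $h_e\ge0$ always, and
$h_e\ge2-2\eps$ when $\chi_e=1$. So $1+\kappa_{i,e}$ is a probability density for
$\zeta_e^i$ that depends on $x$ only through the variables of $e$.

Define a matrix-valued function of $\zeta^i$ by
\[
M_i=\sum_{|F|\le D}\pE_0[\mathbf u\mathbf u^\top\kappa_i^F]
=\sum_{|F|\le D}\pE_0^F[\mathbf u\mathbf u^\top\psi_i^F].
\]
The two expressions agree by \eqref{eq:cavity}. We have $M_J=M$ and
$M_i=\E[M_0\mid\zeta^i]$.

\begin{lemma}\label{lem:Lq}
$(\E\|M_0\|_F^q)^{1/q}\le2r$.
\end{lemma}
\begin{proof}
Consider the terms with $|F|=j$ in the entry for a monomial $x^U$. They are
orthogonal. Each $\psi_{0,e}$ is a combination of $k+1$ weak and full labels,
with coefficients at most $2\eps$. A choice of labels on $F$ contributes only if
it extends to an explanation of $U$ by adding full labels outside $F$. If this
explanation has level $i$, then we recover $F$ by marking $j-i$ of its at most
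$L^{21}$ full labels. By Cauchy--Schwarz and Lemma~\ref{lem:count}, the second
moment of the terms with $|F|=j$ is at most
\[
(C\eps^2)^j\sum_{i\le j}L^{21(j-i)}N_i(U)\le(L^Cn^{-\delta})^j .
\]
By Fact~\ref{fact:hyper}, their $L^q$ norm is at most $2^{-j}$. So each of the
$r^2$ entries has $L^q$ norm at most $2$.
\end{proof}

\begin{lemma}\label{lem:test}
If $P(\zeta^i)$ is a symmetric $r\times r$ matrix-valued function of degree at
most $J^2$, then $\E\tr(M_0P^2)\ge0$.
\end{lemma}
\begin{proof}
We may replace $M_0$ by $M_i$. Since $P^2$ has degree at most $D$, it is
orthogonal to $\kappa_i^F$ for $|F|>D$. Hence $\E\tr(M_iP^2)=\pE_0[\sigma]$,
where
\[
\sigma(x)=\E_{\zeta\sim\pi_x}\|P(\zeta)\mathbf u(x)\|^2
\]
and $\pi_x$ is the product measure with density $\prod_e(1+\kappa_{i,e})$.

Let $P=\sum_{|F|\le J^2}P_F^x$ be the orthogonal (Efron--Stein) decomposition of
$P$ under $\pi_x$. Then
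\[
\sigma(x)=\sum_F\sum_{\zeta_F}
\bigl\|\sqrt{\pi_x(\zeta_F)}\,P_F^x(\zeta_F)\,\mathbf u(x)\bigr\|^2 .
\]
Write $P$ as a sum of functions, each of a set $F'$ of at most $J^2$ coordinates.
Such a function contributes to $P_F^x$ only if $F\subseteq F'$. Its contribution,
even after multiplication by $\sqrt{\pi_x(\zeta_F)}$, depends on $x$ only through
the clauses of $F'$. So $\sigma$ is a sum of squares of polynomials of degree at
most $kJ^2+L^8$, and Lemma~\ref{lem:xor} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:psd}]
Let $R_J=R_J(c)$ be the projection onto the negative eigenspaces of $M$.
Following \cite{KL26}, define for $i=J-1,\dots,0$
\[
P_i=\E[R_{i+1}^{1/2}\mid\zeta^i],\qquad R_i=\E[R_{i+1}\mid\zeta^i]-P_i^2 .
\]
The matrix $R_i$ is a conditional variance, so it is PSD. If
$R_{i+1}\preceq bI$ always, then $R_{i+1}^{1/2}$ is within $\sqrt b/2$ of
$\frac{\sqrt b}2I$ in operator norm, so $R_i\preceq\frac b4I$. Thus
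$R_0\preceq4^{-J}I$ and $0\preceq P_i\preceq I$. By the Markov property,
\begin{equation}\label{eq:peel}
\E\tr(MR_J)=\E\tr(M_0R_J)=\E\tr(M_0R_0)+\sum_{i<J}\E\tr(M_0P_i^2).
\end{equation}

We next show that $P_i$ is close to a function of low degree. Given
$\zeta^i_e=\bot$, the law of $\zeta_e^{i+1}$ is at least
$(\alpha_i-\alpha_{i+1})/\alpha_i$ times its unconditional law. Every function
$f$ of $\zeta_e^{i+1}$ therefore satisfies
$\E\operatorname{Var}(f\mid\zeta_e^i)\ge\operatorname{Var}(f)/(2J)$. So
conditional expectation multiplies the squared norm of an Efron--Stein component
on $j$ coordinates by at most $(1-1/(2J))^j$.

Let $\bar P_i$ be the part of $P_i$ of degree at most $J^2$. We conclude that
$\E\|P_i-\bar P_i\|_F^2\le re^{-J/2}$. A component on $j$ coordinates has
operator norm at most $2^j$ everywhere, so
$\|\bar P_i\|_{\rm op}\le(2m+1)^{J^2}$. Hence $X=\|P_i^2-\bar P_i^2\|_F$
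satisfies
\[
\E X\le2re^{-J/4},\qquad \max X\le2r(2m+1)^{2J^2}.
\]
Let $q'$ be the exponent conjugate to $q$. Since $J^2\log(2m+1)/q=o(J)$,
\[
\|X\|_{L^{q'}}\le(\E X)^{1-1/q}(\max X)^{1/q}\le2re^{-J/5}.
\]
Lemmas~\ref{lem:Lq} and \ref{lem:test} and H\"older's inequality now give
$\E\tr(M_0P_i^2)\ge-4r^2e^{-J/5}$. Also
$|\E\tr(M_0R_0)|\le2r^{3/2}4^{-J}$. By \eqref{eq:peel}, the expected total
magnitude of the negative eigenvalues of $M$ is at most $e^{-J/6}$. Markov's
inequality completes the proof.
\end{proof}

\section{All long parities are almost unbiased}\label{sec:long}
In this section we prove Proposition~\ref{prop:long}. We first reduce long
monomials to short ones, which are controlled by Lemma~\ref{lem:level}.

Put $Y_e=\chi_e-\rho$. Then
\[
Y_e(1+\rho\chi_e)=(1-\rho^2)\chi_e,\qquad
Y_e\psi_e=-\frac\eps k(1-\rho\chi_e)\sum_iz_{e,i}.
\]
Accordingly, give a label \emph{mass} $\omega=2\eps$ if it is full, $\eps/k$ if
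it has size $1$ or $k-1$, and $0$ otherwise. The labels of one clause have total
mass $4\eps$. For a labeling $\G$, let $\omega(\G)$ be the product of the masses
of its labels, and let $j(\G)$ be the number of its labels that are not full.

Suppose $|W|\le kD$, $|H|\le1$, $j\le D$, and $G$ is a set of $O(d)$ clauses
disjoint from $H$. By \eqref{eq:cavity},
\begin{equation}\label{eq:expand}
|\pE_j^H[Y^Gx^W]|\le\sum_{\G}\omega(\G)\,
\bigl|\pE^{H\cup G}_{j-j(\G)}[x^{W+\partial\G}]\bigr|,
\end{equation}
where $\G$ ranges over labelings with one label on each clause of $G$.

Consider a nonzero term and an explanation contributing to it. The full labels of
$\G$ and of the explanation together have boundary of size at most $2kD$. By
Lemma~\ref{lem:exp},
\begin{equation}\label{eq:small}
\text{$\G$ and the explanation each have at most $L^{19}$ labels.}
\end{equation}
So Lemma~\ref{lem:level} applies to every nonzero term of \eqref{eq:expand}.

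Now let $|U|\le2d$, and suppose $U$ has an explanation $(E,F)$ of level at most
$D$ avoiding $H$. With $W=\partial F$, we have
\begin{equation}\label{eq:center}
x^U=\pm\chi^Ex^W=\pm\sum_{G\subseteq E}\rho^{|E|-|G|}\,Y^Gx^W,
\qquad \frac{|U|-kD}k\le|E|\le C(|U|+D).
\end{equation}

\begin{lemma}\label{lem:crude}
\begin{enumerate}
\item If $|U|\le2d$, $|H|\le1$, and $j\le D$, then
$|\pE_j^H[x^U]|\le\exp(C\eps|U|+1-j)$.
\item If $|W|\le kD$ and $k|G|+|W|\le d$, then
$|\pE[Y^Gx^W]|\le2(4\eps)^{|G|}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The second statement follows by summing \eqref{eq:expand} over $j$. For the
first, we may assume that $U$ has an explanation as in \eqref{eq:center}. Since
$\lambda^{j-j(\G)}\le e^{|\G|-j}$, equations \eqref{eq:expand} and
\eqref{eq:center} give the bound $e^{-j}(1+12\eps)^{|E|}$. Finally,
$\eps D=o(1)$.
\end{proof}

This bound does not decay with $|U|$. The factor $\rho^{|E|}$ contributes
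$e^{-\eps}$ per clause, whereas the labels have mass $4\eps$ per clause. The next
lemma shows that only a mass of $(1-1/k)\eps$ per clause is effective.

For a labeling $\G$, let $i(\G)$ be the least level of an explanation of
$W+\partial\G$ that avoids the clauses of $\G$ and has at most $L^{19}$ labels.
Put $i(\G)=\infty$ if there is none.

\begin{lemma}\label{lem:key}
Let $E$ be a set of clauses with $1/\eps\le|E|=O(d)$, let $W\subseteq[n]$, and
let $g\le L^{19}$. Summing over labelings of $g$ clauses of $E$, we have
\[
\Sigma_g:=\sum_{|\G|=g}\omega(\G)\lambda^{i(\G)}
\le\frac4{g!}\Bigl(\bigl(1-\tfrac1k\bigr)\eps|E|\Bigr)^g .
\]
\end{lemma}
\begin{proof}
For each $\G$ with $i(\G)<\infty$, fix an explanation of least level.

\emph{Step 1: Subsampling.}
Include each clause of $E$ in a set $B$ independently with probability
$\xi=L^{-20}$. Let $\Sigma_g(B)$ be the part of $\Sigma_g$ in which $\G$ lies on
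$B$ and the full labels of its explanation avoid $B$. Each term survives with
probability at least $\xi^g(1-\xi)^{L^{19}}\ge\xi^g/2$. Hence
\begin{equation}\label{eq:sub}
\Sigma_g\le2\xi^{-g}\,\E_B\Sigma_g(B).
\end{equation}

\emph{Step 2: Heavy and light labels.}
Fix $B$, and view labelings on $B$ as vectors in $(\F_2^k)^B$. Let $\mathcal C$
be the span of those whose boundary equals $\partial E'$ for some set $E'$
disjoint from $B$ with $|E'|\le2L^{19}$. Every element of $\mathcal C$ is a sum
of at most $k|B|$ of these generators. Its boundary is therefore $\partial E'$
for some $E'$ disjoint from $B$ with $|E'|\le2k|B|L^{19}\le\ell$.

Work in the quotient $\mathcal W=(\F_2^k)^B/\mathcal C$. From the labels on $B$
of positive mass, repeatedly remove a group of $R=L^{22}$ labels that are
linearly independent in $\mathcal W$. Call the removed labels \emph{light} and
the remaining ones \emph{heavy}. The heavy labels span a space of dimension less
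than $R$. Choose a basis among them, and let $Z$ be the union of the boundaries
of the basis labels. Then $|Z|\le L^{23}$.

If a weak or full label on $e$ lies in the span of the heavy labels, then $Z$
pins $e$. So on a clause that is not pinned, every heavy label is a singleton,
and at most $k-2$ singletons are heavy. By Lemma~\ref{lem:pin}, the total mass of
the heavy labels is at most
\[
\mu=(1-2/k)\,\eps|B|+4n^{-\delta}.
\]

\emph{Step 3: Light labels rarely have a given sum.}
Let $1\le t\le g$ and $w\in\mathcal W$. Let $\varphi$ be a uniformly random
character of $\mathcal W$. Its values on one group are independent signs. By
Khintchine's inequality, the sum of $\omega(b)\varphi(b)$ over the labels $b$ of
one group has $L^t$ norm at most $2\eps\sqrt{tR}$. There are at most
$(2k+1)|B|/R$ groups, and $\sqrt{t/R}\le L^{-3/2}$. By Fourier inversion, the
total mass of the labelings with $t$ light labels and sum $w$ is at most
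\begin{equation}\label{eq:light}
\frac1{t!}\,\E_\varphi\Bigl|\sum_{b\text{ light}}\omega(b)\varphi(b)\Bigr|^t
\le\frac{(\eps|B|/L)^t}{t!}.
\end{equation}

\emph{Step 4: Summing.}
Fix the heavy part of $\G$, and consider the terms of $\Sigma_g(B)$ with $t\ge1$
light labels. If two of them have explanations with the same weak labels, then
their light parts differ by an element of $\mathcal C$.

Put $i_0=t\log L/(2k\log n)$. There are at most
$(km+1)^{i_0}\le L^{t/2}$ sets of at most $i_0$ weak labels. By
\eqref{eq:light}, the light parts with $i(\G)\le i_0$ have total mass at most
$(\eps|B|/\sqrt L)^t/t!$. For the other terms,
$\lambda^{i(\G)}\le L^{-\delta t/(8k)}$, and their light parts have total mass at
most $(4\eps|B|)^t/t!$. Altogether the light parts contribute at most
$2(\eta\eps|B|)^t/t!$, where $\eta=4L^{-\delta/(8k)}=o(1)$. This bound also holds
for $t=0$.

The heavy parts with $g-t$ labels have total mass at most $\mu^{g-t}/(g-t)!$.
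Summing over $t$ gives
\[
\Sigma_g(B)\le\frac2{g!}\,(\mu+\eta\eps|B|)^g .
\]
A binomial variable satisfies $\E|B|^g\le(\xi|E|+g)^g$. Also $\eps g/\xi$ and
$n^{-\delta}/\xi$ are $o(1)$. So \eqref{eq:sub} and the triangle inequality in
$L^g$ yield
\[
\Sigma_g\le\frac4{g!}\bigl((1-2/k+o(1))\,\eps|E|+o(1)\bigr)^g .
\]
The lemma follows because $\eps|E|\ge1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:long}]
For the first statement, we may assume that $|U|\le d$ and that $U$ has an
explanation of level at most $D$, since otherwise $\pE[x^U]=0$. In
\eqref{eq:center} we then have $\eps|E|\ge L^2/(2k)$. Apply \eqref{eq:expand},
\eqref{eq:small}, and Lemma~\ref{lem:level}, and sum over $j$. This gives
\[
|\pE[x^U]|\le2\sum_{g\le L^{19}}\rho^{|E|-g}\,\Sigma_g
\le16\,e^{-\eps|E|}e^{(1-1/k)\eps|E|}=\exp(-\Omega(L^2)).
\]

The second statement follows from the first when $|U|\ge d_0+k$. Otherwise let
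$f=x^Uv_e$. Since $fh_e=0$, we have $f\psi_e=-f(1+\rho\chi_e)$. Apply
\eqref{eq:cavity} with $G=\{e\}$. The sum over levels telescopes to
\[
\pE[f]=\pE_D^{\{e\}}[f(1+\rho\chi_e)].
\]
By Lemma~\ref{lem:crude}, its magnitude is at most $\exp(CL^2-D)$.
\end{proof}

\section{Conditioning on an affine subspace}\label{sec:sub}
In this section we prove Proposition~\ref{prop:sub}. We begin with functions of
the XOR values of a set of clauses. Such a function can have large degree, but
only a few of these XOR constraints are violated.

\begin{lemma}\label{lem:local}
Assume the conclusions of Lemma~\ref{lem:level} and Proposition~\ref{prop:psd}.
Let $Q$ be a set of $O(L^5/\eps)$ clauses and $Z$ a set of at most $L^7$
variables. Let $\phi:\{\pm1\}^Q\times\{\pm1\}^Z\to\{0,1\}$ have
$\|\phi\|_1\le1$. If $\deg g\le L$, then
\[
\pE[\phi(\chi_Q,x_Z)\,g^2]\ge-2e^{-L^6}\|g\|_1^2 .
\]
\end{lemma}
\begin{proof}
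Put $\nu_e=(1-\chi_e)/2=(\eps-Y_e)/2$. By Lemma~\ref{lem:crude},
$|\pE[\nu^Gx^W]|\le2(3\eps)^{|G|}$ for all $G\subseteq Q$ and $|W|\le L^7+2L$.

Substituting $\chi_e=1-2\nu_e$ gives $\phi=\sum_{G\subseteq Q}\phi_G(x_Z)\nu^G$
with $\|\phi_G\|_1\le2^{|G|}$. Let $\bar\phi$ consist of the terms with
$|G|\le L^6$. We have $\phi=\phi^2$ and $\nu_e^2=\nu_e$. So $\phi-\bar\phi^2$
contains only terms with $|G|>L^6$, and the coefficient of $\nu^G$ has norm at
most $2^{|G|}+8^{|G|}$. Therefore
\[
|\pE[(\phi-\bar\phi^2)g^2]|
\le4\|g\|_1^2\sum_{t>L^6}\frac{(24\eps|Q|)^t}{t!}\le e^{-L^6}\|g\|_1^2 .
\]
The polynomial $\bar\phi g$ has degree at most $L^8$, and
$\|\bar\phi\|_1\le(2|Q|+1)^{L^6}\le e^{L^7}$. Proposition~\ref{prop:psd} gives
$\pE[(\bar\phi g)^2]\ge-e^{-L^6}\|g\|_1^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sub}]
Let $\Gamma\subseteq\F_2^n$ be the linear space of sets $U$ for which $x^U$ is
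constant on $A$. Then $1_A$ is an average of $\pm x^U$ over $U\in\Gamma$. Call
$U$ \emph{negligible} if $|\pE[x^{U+U'}]|\le\exp(-\Omega(L^2))$ whenever
$|U'|\le2L$. We use two observations.
\begin{enumerate}
\item[(a)] Every monomial has $|\pE[x^U]|\le\exp(CL^2)$, by
Lemma~\ref{lem:crude} and Proposition~\ref{prop:long}. So we are done if all but
an $\exp(-\Omega(L^3))$ fraction of $\Gamma$ is negligible.
\item[(b)] Suppose that every element of $\Gamma$ outside a subspace $\Gamma'$ is
negligible. Let $A'\supseteq A$ be defined by the equations in $\Gamma'$. Then
$\pE[1_Ag^2]$ is within $\exp(-\Omega(L^2))\|g\|_1^2$ of
$\frac{|\Gamma'|}{|\Gamma|}\pE[1_{A'}g^2]$. So we may replace $\Gamma$ by
$\Gamma'$.
\end{enumerate}

\emph{Restricting to few variables.}
Start with $V=\emptyset$. While some $U\in\Gamma$ has
$0<|U\setminus V|\le2d_0$, replace $V$ by $V\cup U$.

Suppose that $|V|$ reaches $L^5/\eps$. Let $U_1,\dots,U_s$ be the chosen sets,
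and let $V_i$ be the new variables added with $U_i$. Write a uniform element of
$\Gamma$ as $U=U_*+\sum_ib_iU_i$, with $U_*$ uniform and the $b_i$ independent
uniform bits. Expose $U_*,b_s,\dots,b_1$ in this order. The set $U\cap V_i$ is
determined once $b_i$ is exposed, and changing $b_i$ complements it within $V_i$.
So at each step, with conditional probability at least $1/2$, it contains at
least half of $V_i$. Since $|V_i|\le2d_0$, a Chernoff bound gives
\[
\Pr[|U|\le2d_0]\le\exp(-\Omega(|V|/d_0))=\exp(-\Omega(L^3)).
\]
Sets larger than $2d_0$ are negligible, so we are done by (a).

Otherwise the process stops with $|V|<L^5/\eps$. Every $U\in\Gamma$ not contained
in $V$ then has size greater than $2d_0$. By (b), we may assume that every
$U\in\Gamma$ is contained in $V$.

\emph{Restricting to clause parities and fewer variables.}
Call $U$ \emph{near} if $U=\partial E+W$ with $E$ short and $|W|\le L^3$. A set
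that is not near is negligible. To see this, let $|U'|\le2L$. If
$|U+U'|\ge d_0$, use Proposition~\ref{prop:long}. If not, note that $U+U'$ has no
explanation of level below $L^3/(2k)$, and use Lemma~\ref{lem:crude}.

For $|Z|\le L^7$, let
\[
\Gamma_Z=\{U\in\Gamma:\ U+\partial E\subseteq Z\text{ for some short }E\}.
\]
This is a subspace by Lemma~\ref{lem:exp}. Near elements of $\Gamma$ with the
same $W$ lie in one coset of $\Gamma_\emptyset$. So if
$\dim(\Gamma/\Gamma_\emptyset)>L^4$, the fraction of near elements is at most
$(n+1)^{L^3}2^{-L^4}$, and we are done by (a).

Otherwise, start with $Z=\emptyset$. While some near $U\in\Gamma$ lies outside
$\Gamma_Z$, add its set $W$ to $Z$. Each step increases $\dim\Gamma_Z$, so the
process stops with $|Z|\le L^7$. By (b), we may assume $\Gamma=\Gamma_Z$.

By Lemma~\ref{lem:exp}, the short sets $E$ with $\partial E\subseteq V\cup Z$
form a linear space, and each has size $O(L^5/\eps)$. A random element of this
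space contains each clause of their union $Q$ with probability $1/2$. Hence
$|Q|=O(L^5/\eps)$.

Choose a basis $\partial E_i+W_i$ of $\Gamma$, with $E_i\subseteq Q$ and
$W_i\subseteq Z$. Then, for suitable signs,
\[
1_A=\prod_i\frac{1\pm\chi^{E_i}x^{W_i}}2 .
\]
This has the form required by Lemma~\ref{lem:local}, which finishes the proof.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Monomial size lower bounds}\label{sec:mono}
Below $n^{4/3}$ clauses we can afford to reveal which clauses are noisy. This
gives an exact pseudoexpectation, so the coefficients no longer matter. As in
\cite{Sok20}, we eliminate long monomials by making some variables free.

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
In this proof put $\ell=n^{1/3+\delta}$, $N=\lceil n^{2/3}\rceil$,
$u=\lceil n^{1/3+\delta/2}\rceil$, and $\Delta=n^{1/3-\delta/2}$. With high
probability, every variable occurs in at most $\Delta$ clauses.

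Draw independent uniform variables $y_1,\dots,y_N$. Say that $y_i$ \emph{blocks}
itself and every variable that shares a clause with it. Let $Q$ consist of the
$y_i$ not blocked by an earlier $y_j$. A clause contains at most one variable of
$Q$. If it contains none, assign it the equation $\chi_e=1$. Otherwise assign it
the equation $z_{e,i}z_{e,i'}=-1$ on its other two literals. Each equation
implies its clause, and no equation involves $Q$.

\emph{The equations expand.}
Fix the $y_i$. Consider labelings of $j\le\ell$ clauses in which each label is
full or omits a position occupied by some $y_i$. Count as in the proof of
Lemma~\ref{lem:exp}, exposing the omitted positions first. The expected number
with boundary smaller than $\delta j/2$ is at most
\[
\Bigl(Cn^{\delta/4}\bigl(mj^{1/2}n^{-3/2}+mNn^{-2}\bigr)\Bigr)^j
\le(Cn^{-\delta/4})^j .
\]
So, with high probability over the formula, the following holds for at least half
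the choices of $y$: the variable sets of any $j\le\ell$ equations sum to a set of
size at least $\delta j/2$. Fix such a formula.

\emph{The set $Q$ meets long monomials.}
Fix a set $U$ of size $u$. Each $y_i$ blocks at most $3\Delta$ elements of $U$,
and the expected total is at most $3Nu\Delta/n=o(u)$. By a Chernoff bound, more
than half of $U$ is blocked with probability $\exp(-\Omega(u/\Delta))$. While at
most half is blocked, each $y_i$ is an unblocked element of $U$ with probability
at least $u/(2n)$. Thus
\[
\Pr[Q\cap U=\emptyset]\le\exp(-\Omega(n^{\delta/2})).
\]

\emph{The pseudoexpectation.}
Suppose a refutation uses a set $\mathcal M$ of at most $\exp(n^{\delta/3})$
monomials. Call a set \emph{relevant} if it is $U+U'$ with $U\in\mathcal M$ and
either $U'\in\mathcal M$ or $|U'|\le3$. By a union bound, we can choose $y$ so
that the equations expand and $Q$ meets every relevant set of size at least $u$.

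If a product of at most $\ell/3$ equations reads $x^U=s$, define $\pE'[x^U]=s$.
Otherwise define $\pE'[x^U]=0$. This is well defined by expansion. A relevant set
with a nonzero value avoids $Q$, so it has size less than $u$. It is therefore
derived from at most $2u/\delta=o(\ell)$ equations. As in Lemma~\ref{lem:xor},
the moment matrix on $\mathcal M$ is block diagonal with PSD blocks.

Write the equation of clause $e$ as $w_e=1$, where $w_e$ is a signed monomial.
Let $U\in\mathcal M$ and $T\subseteq S_e$. Both $x^{U+T}$ and $x^{U+T}w_e$ are
supported on relevant sets. If either has a nonzero value, then its derivation
has length $o(\ell)$ and extends to the other, so their values agree. Hence
$\pE'[x^Uv_ew_e]=\pE'[x^Uv_e]$. Since $v_ew_e=-v_e$, both are zero. Applying
$\pE'$ to the refutation gives $-1\ge0$, a contradiction.
\end{proof}

\appendix
\section{Proofs from Section~\ref{sec:exp}}\label{app:exp}
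A labeling has one \emph{slot} for each pair $(e,i)$ with $i\in T$ for one of its
labels $(e,T)$. Fix a set $Z$ of variables and a labeling with $w$ slots, and
expose the variables in the slots one at a time. Call a slot a \emph{repeat} if
its variable is in $Z$ or has appeared earlier. Each slot is a repeat with
conditional probability at most $2(|Z|+w)/n$.

If the boundary is contained in $Z$, then every slot that is not a repeat is
followed by a repeat of the same variable. So
\begin{equation}\label{eq:slots}
\Pr[\text{the boundary is contained in }Z]
\le2^w\Bigl(\frac{2(|Z|+w)}n\Bigr)^{\lceil w/2\rceil}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
Take $Z=\emptyset$. If $|E|=j$ and $|\partial E|<\delta j/2$, then there are at
least $(k/2-\delta/4)j$ repeats. The expected number of such sets is at most
\[
\binom mj2^{kj}\Bigl(\frac{2kj}n\Bigr)^{(k/2-\delta/4)j}
\le\bigl(Cm\ell^{k/2-1}n^{-k/2+\delta/4}\bigr)^j\le(Cn^{-\delta/4})^j .
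\]
The sum over $1\le j\le\ell$ is $o(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
The case $j=0$ follows from Lemma~\ref{lem:exp}, so let $1\le j\le D$. Put
$K=n^{-\delta}\eps^{-2}$. Then $K\ge1$ and $K\ge mn^{-(k-1)/2}$.

For $i\le j$ and $|U'|\le2kj$, let $X(U',i,j)$ count the labelings with boundary
$U'$ that consist of $i$ weak labels and at most $6kj/\delta$ full labels. We
bound its $q$th moment, with $q=L^{21}$, by choosing $q$ labelings in turn and
exposing their clauses.

There are at most $L^{Cj}$ ways to choose the labels that the next labeling
places on exposed clauses. The rest of it, with $i'\le i$ weak and $y$ full
labels, must then have a prescribed boundary of size at most $Cj$. By
\eqref{eq:slots}, the expected number of ways to choose the rest is at most
\[
\sum_{i',y}L^{Cj}m^{i'+y}n^{-((k-1)i'+ky)/2}\le L^{Cj}K^i .
\]
Thus $\E X^q\le(L^{Cj}K^i)^q$. There are $\exp(O(D\log n))$ choices of
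$(U',i,j)$. By Markov's inequality, with high probability
$X(U',i,j)\le L^{Cj}K^i$ for all of them, after increasing $C$.

Now let $|U|\le L^{20}$, and fix one level-$j$ explanation $(E_0,F_0)$ of $U$. It
uses at most $L^{21}$ clauses. For another level-$j$ explanation $(E,F)$, record
its labels on the clauses of $F_0$ and its weak labels on the clauses of $E_0$.
There are at most $L^{Cj}$ possible records.

Let $O$ be the set of at most $2j$ clauses that the record concerns. Outside $O$,
the sum of the two explanations consists of at most $j$ weak labels and some full
labels. Its boundary $U'$ equals the boundary of the sum on $O$. So $U'$ is
determined by the record, and $|U'|\le2kj$. The full labels outside $O$ have
boundary of size at most $3kj$, so there are at most $6kj/\delta$ of them by
Lemma~\ref{lem:exp}. The record and this labeling determine $(E,F)$. Hence
$N_j(U)\le L^{Cj}K^j$.
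\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pin}]
Assume Lemma~\ref{lem:exp}, and fix $Z$ with $|Z|\le L^{23}$. In any triple
$(e,T,E)$ showing that $Z$ pins $e$, we have $|E|\le L^{24}$.

Suppose that $Z$ pins more than $P=n^{a-\delta}$ clauses, and put $q=L^{24}$.
Choose $q$ such triples in turn, each with $e$ different from all clauses used
earlier. There are at least $P/2$ choices of $e$ at each step. Delete from each
$E$ the clauses used earlier. We obtain at least $(P/2)^q$ sequences of disjoint
labelings with the following property: the boundary of each labeling lies in the
union of $Z$ and the variables of the earlier ones. This union has size at most
$L^{49}$.

We bound the expected number of such sequences by $B^q$, where $B$ bounds the
conditional expected number of choices at one step. Let $y=|E|$. If $y=0$, then
all slots lie in the union. If $y\ge1$, we use \eqref{eq:slots}. This gives
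\[
B\le Cm(L^C/n)^{k-1}+\sum_{y\ge1}(L^Cm)^{1+y}\,n^{-\lceil(k-1+ky)/2\rceil}.
\]
The first term is $o(1)$ because $\theta_k<k-1$. The term $y=1$ is $o(1)$ because
$2\theta_k<k$. For $y\ge2$,
\[
(1+y)\theta_k-\frac{k-1+ky}2=2a-\frac{y(k-2)a}2\le a ,
\]
so the corresponding term is at most $n^{a-\delta(1+y)/2}$. Hence
$B=O(1+n^{a-3\delta/2})=o(P)$.

By Markov's inequality, $Z$ pins more than $P$ clauses with probability at most
$(2B/P)^q\le e^{-L^{24}}$. There are at most $(n+1)^{L^{23}}$ choices of $Z$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}
We translate the argument of \cite{FKO06,GKM22} into the form \eqref{eq:ref}.
By discarding clauses, we may assume $m=\lceil n^{\theta_k+\delta}\rceil$ with
$\delta$ small. We use two known results.

\begin{fact}[{\cite[Sections 4 and 6, Appendix D]{AOW15}}; see also
\cite{BM16}]\label{fact:spec}
Let $2\le s\le k$ and $m\ge n^{s/2}$, and let $T\subseteq[k]$ have
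$1\le|T|\le s$. With high probability, both polynomials
\[
\sqrt{mn^{s/2}}\,\log^{O(1)}n\ \pm\ \sum_e\prod_{i\in T}z_{e,i}
\]
are sums of squares, on the cube, of polynomials of degree $O(k)$.
\end{fact}

\begin{fact}[\cite{HKM23}]\label{fact:moore}
Every $k$-uniform hypergraph with at least $C_k\,n(n/r)^{k/2-1}\log n$ edges
contains a nonempty set of $O(r\log n)$ edges that covers each vertex an even
number of times.
\end{fact}

Expanding the product that defines $v_e$ gives $2^kv_e=1-\chi_e+w_e$, where $w_e$
consists of the terms of degrees $1,\dots,k-1$. By Fact~\ref{fact:spec} with
$s=k-1$, the polynomial $b+\sum_ew_e$ is a sum of squares of degree $O(k)$ for
some $b=mn^{-a-\delta/2}\log^{O(1)}n$. Its constant term is $b$, so this sum of
squares has weight $n^{O(k)}$.

Apply Fact~\ref{fact:moore} repeatedly with $r=n^a$. Two clauses on the same
variables also count as an even cover. We obtain $\Omega(mn^{-a}/\log n)$
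disjoint nonempty sets $E$ with $\partial E=\emptyset$, chosen independently of
the signs. With high probability, $R=\Omega(mn^{-a}/\log n)$ of them have
$\chi^E=-1$.

For such a set $E=\{e_1,\dots,e_t\}$, put $\pi_i=\chi_{e_1}\cdots\chi_{e_i}$.
Then
\[
\sum_{e\in E}(1-\chi_e)-2=\sum_{i=2}^t(1-\pi_{i-1})(1-\chi_{e_i}).
\]
Each nonzero term on the right is four times the indicator of an affine subspace
of codimension at most $2$. For each remaining clause, $1-\chi_e$ is twice such
an indicator. Finally,
\[
\Bigl(\sum_e(1-\chi_e)-2R\Bigr)+\Bigl(b+\sum_ew_e\Bigr)-2^k\sum_ev_e=b-2R .
\]
Since $b=o(R)$, dividing by $2R-b$ gives the required refutation. Each indicator
used is the square of a polynomial with at most four monomials, so this is also
an SOS refutation with polynomially many monomials. \qed

\end{document}
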